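# Self-Play Learns the Value of a Game Faster than Its Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper compares two goals of self-play in two-player zero-sum Markov games: learning the Nash value and learning Nash policies. We study deterministic games with horizon $H$, fixed action sets of sizes $A$ and $B$, and any number of states. Such a game has $N=(AB)^H$ possible plays. We prove that for every $A,B\ge2$ there is a $c>0$ such that the value can be learned to accuracy $\epsilon$ in $O(HN^{1-c}/\epsilon)$ episodes, whereas learning an approximate equilibrium requires $\Omega(N)$ episodes. If either player has a single action, both tasks require $\Omega(N)$ episodes. The value is therefore polynomially cheaper than the equilibrium exactly when both players have a choice. The upper bound extends the sublinear evaluation of turn-based game trees, due to Snir and to Saks and Wigderson, to simultaneous moves, including the case $A=B=2$.

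## 1 Introduction

Self-play produces an assessment of who is winning and a policy with which to play. Bai, Jin and Yu [2] treat these outputs separately. They first show that optimistic Nash Q-learning and Nash V-learning learn the Nash *value*. They observe that this says nothing about performance against a best response. They then construct *certified policies*, which turn the same run into an approximate equilibrium without further samples. In their results the two outputs have the same price, $\tilde O(H^6S(A+B)/\epsilon^2)$ episodes for $S$ states in the case of Nash V-learning.

Certification works because those algorithms keep estimates at every state. A learner that wants only the value might ignore most of the game. This leads to our question:

<p align="center"><b>Can self-play learn the value of a game from too few episodes to learn any equilibrium?</b></p>

The cleanest test is a deterministic game in which different histories lead to different states. There are then $N=(AB)^H$ plays, and trying all of them solves the game. A bound linear in $S$ gives no improvement.

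One might hope to repeat the saving from $AB$ to $A+B$ at every step. However, sampling a matrix game carries an overhead, which is also repeated at every step. For $A=B=2$ there is no saving to begin with. Exact pruning in the style of alpha-beta also fails, because a mixed equilibrium can depend on every entry of a matrix.

We show that the answer is nevertheless yes, for every $A,B\ge2$.

### 1.1 Our contributions

- We give a randomized algorithm that learns the value of any deterministic zero-sum Markov game in $O(HN^{1-c}/\epsilon)$ episodes, where $c=c(A,B)>0$ whenever $A,B\ge2$ (Sections 3 and 4). It also lets an agent that can search during a match play an approximate equilibrium at sublinear cost.
- We show that outputting an approximate equilibrium requires $\Omega(N)$ episodes (Section 5). Hence no certification procedure can turn our value learner into a policy learner. Learning the value without randomization also requires $\Omega(N)$ episodes.

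The main tool is a rule that occasionally guesses the value of a subtree from the values of its siblings. Individual guesses may be badly wrong, but their total effect is controlled by the variation of a bounded martingale.

**Table 1.** Worst-case episode counts for deterministic games, with $A,B\ge2$ fixed. The lower bounds hold at constant accuracy.

| Method | Output | Episodes |
|---|---|---|
| Exhaustive search | value and policies | $N$ |
| Nash V-learning [2] | value and policies | $\tilde O(H^6N/\epsilon^2)$ |
| Sparse sampling [8] | value | $N\cdot\mathrm{poly}(H/\epsilon)^H$ |
| **Theorem 7** | value | $O(HN^{1-c}/\epsilon)$ |
| **Lower bound, Theorem 9** | policies | $\Omega(N)$ |
| Lower bound, Proposition 10 | value | $\Omega(\max\{A,B\}^H)$ |

### 1.2 Related Work

**Markov games.** The bounds of [2] were sharpened in [6, 9], and remain linear in the number of states. Sparse sampling [8] removes the dependence on states but expands every joint action. Multilevel Monte Carlo reduces the cost of nested expectations [3, 16], and has been used in quantum search of games with chance moves [11]. Our final recursion also combines estimates of different accuracies.

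**Game-tree search.** For turn-based trees, Snir [15] and Saks and Wigderson [13] showed that randomized pruning reads polynomially fewer than all the leaves. These are the closest earlier results. We borrow their device of leaving a random child until last. Pruning methods for simultaneous moves appear in [4, 12], with experimental gains. We know of no earlier sublinear worst-case bound for fixed action sets and growing depth.

**Matrix games.** Grigoriadis and Khachiyan [5] approximate a single matrix game from $\tilde O((A+B)/\epsilon^2)$ entries. We use classical facts about supports of optimal strategies [7, 14]. The $\sqrt k$ bound on the variation of a bounded $k$-step martingale is familiar from Aumann and Maschler [1]. Our lower bound charges a player for being predictable, as in Neyman and Okada [10].

## 2 Preliminaries

We use the episodic model of [2], with deterministic transitions and rewards in $[0,1]$, both unknown. The learner controls both players. Write $n=AB$ and $N=n^H$. Implicit constants may depend on $A$ and $B$. Exchanging the players if necessary, we assume $2\le A\le B$ unless stated otherwise.

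**Game trees.** Consider a complete tree whose internal nodes have one child for each pair $(a,b)$. Given leaf values $z$, let $M_u(z)$ be the matrix of values of the children of $u$, and set
$$V_u(z)=\operatorname{val}(M_u(z)),\qquad \operatorname{val}(M)=\max_x\min_y x^\top My,$$
where $x$ and $y$ range over mixed actions. Let $F(z)$ be the value of the root. These maps are monotone, positively homogeneous, and 1-Lipschitz in the largest-entry norm $\|\cdot\|_\infty$.

Unrolling the Markov game gives such a tree of depth $H$, where each leaf holds the total reward of one play. Then $F(z)$ is the Nash value $V^\star$, and one episode *reads* one leaf.

**Margins.** Let $M_{-a}$ be $M$ without row $a$, and let $M^{-b}$ be $M$ without column $b$. Define
$$\operatorname{mar}(M)=\min_b\operatorname{val}(M^{-b})-\max_a\operatorname{val}(M_{-a}).$$
The margin is nonnegative and 2-Lipschitz. Suppose $a$ and $b$ attain the two extrema. Then, whatever number is placed in entry $(a,b)$, the value stays in the interval $[\operatorname{val}(M_{-a}),\operatorname{val}(M^{-b})]$, whose length is $\operatorname{mar}(M)$.

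**Learning objectives.** As in [2], a dagger denotes a best response, and policies may depend on the history.

**Definition 1.** A number $\hat V$ is an *$\epsilon$-approximate value* if $|\hat V-V^\star|\le\epsilon$.

**Definition 2.** A pair $(\hat\mu,\hat\nu)$ is an *$\epsilon$-approximate Nash equilibrium* if $V^{\dagger,\hat\nu}-V^{\hat\mu,\dagger}\le\epsilon$.

## 3 Pruning by Imputation

This section solves a local problem. All leaves are already known to accuracy $\gamma$. We want the root to much better accuracy, while leaving a constant fraction of the leaves unread.

Fix an integer $k\ge4$, a tree of depth $2k$, and a known reference vector $o$ with $\|z-o\|_\infty\le\gamma$. Write $M_u^o=M_u(o)$ and $V_u^o=V_u(o)$, and set
$$\theta=k^{-1/3},\qquad \tau=8k^3\gamma .$$

**Algorithm part I: classifying nodes.** The *box* at $u$ is the set of matrices within distance $\gamma$ of $M_u^o$. A mixed action is *plausible* if it is optimal for some matrix in the box. A row or column is *light* if every plausible mixed action of its owner gives it probability at most $\theta$. An internal node $u$ is

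- *narrow* if $\operatorname{mar}(M_u^o)<\tau$;
- *light* if it is not narrow and has a light row or column;
- *rigid* otherwise.

The classification depends only on $o$, so it requires no reads.

**Algorithm part II: skipping children.** At a light node, one child has little influence and can be skipped. At a rigid node, the max-player's mixed action is nearly fixed and acts like a chance move. There we sometimes guess an entry from the rest of its column.

> **Algorithm 1: Impute$(u)$**
>
> 1. If $u$ is a leaf or is narrow, read all its leaves and return its exact value.
> 2. If $u$ is light, fix an entry $(a,b)$ in a light row or column. Compute all other entries exactly, set this one to $(M_u^o)_{ab}+\gamma$, and return the value of the resulting matrix.
> 3. If $u$ is rigid, draw $I_u\sim\mathrm{Bernoulli}(1/k)$ if its depth is at least $k$, and set $I_u=0$ otherwise.
> 4. If $I_u=1$, choose $(a,b)$ uniformly and call Impute on all other children, obtaining entries $\hat M_{a'b'}$. Complete them to a matrix $\tilde M$ by setting
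> $$\tilde M_{ab}=(M_u^o)_{ab}+\max_{a'\ne a}(\hat M-M_u^o)_{a'b}.$$
> If $A=B$, or if $\operatorname{val}(\tilde M)=\operatorname{val}(\tilde M^{-b})$, return $\operatorname{val}(\tilde M)$.
> 5. Call Impute on every child not yet evaluated, and return $\operatorname{val}(\hat M)$.

When $A<B$, the min-player may have several equally good options and could exploit a guess that is too low. The test in step 4 accepts a guess only if she has no use for its column.

**Lemma 3.** Let $\varrho$ be the probability that a uniformly random root-to-leaf path contains no narrow node. Algorithm 1, called at the root, has the following guarantees.

- The expected fraction of unread leaves is at least $\varrho/(3n^2)$.
- The error is at most $32\gamma k^{-1/3}$, except with probability $\exp\big(-\tfrac12k^{-2/3}e^{k^{2/3}/2}\big)$.

## 4 Sublinear Value Learning

We now amplify this local saving into a polynomial one.

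**Algorithm part I: making the saving exceed the error.** A *scheme* of depth $L$ is a randomized procedure for trees of depth $L$. It receives a reference $o$ with $\|z-o\|_\infty\le1$, reads some leaves, and estimates $F(z)$. A probability is *negligible* if, for every constant $C$, it is at most $\exp(-\delta^{-C})$ for all sufficiently small $\delta$.

**Definition 4.** An exponent $\alpha>0$ is *attainable* if, for all sufficiently small $\delta$, there is a scheme of depth at most $\mathrm{poly}(1/\delta)$ with the following property. On every input, except with negligible probability, its error is at most $\delta$ and it leaves at least a $\delta^\alpha$ fraction of the leaves unread.

When schemes are stacked, errors add and the fractions read multiply. We can afford about $1/\delta$ layers, so we need an exponent below one.

**Lemma 5.** Let $m=12\log_2n$. The exponent $1+\log_2n$ is attainable. If $\alpha\ge1$ is attainable, then so is $(1-\frac1{4m})\alpha$. Consequently, some $\alpha<1$ is attainable.

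The proof has two cases. If few nodes are narrow, Algorithm 1 reduces the error of an existing scheme and keeps a constant share of its saving. If many nodes are narrow, their small margins allow whole subtrees to be skipped. Stacking then gives the next lemma.

**Lemma 6.** For every $C>0$ there are an integer $L\geq 1$ and a scheme of depth $L$ that reads at most $n^L/(CL^2)$ leaves and has error at most $1/4$ with probability at least $9/10$.

**Algorithm part II: supplying the reference.** Let $r$ be the least odd integer with $r\ge8\ln(20n^L)$. Since $r=O(L)$, we can fix a scheme from Lemma 6 that reads at most $n^L/(16r^2)$ leaves. The depth $L$ is now a constant. We obtain the reference from coarse recursive calls, and answer the scheme's few reads with finer calls. Leaves are rescaled to $[0,1]$.

> **Algorithm 2: Value$(u,\epsilon)$**
>
> 1. If $\epsilon\ge1$, return $0$. Otherwise, if $u$ has height less than $L$, read all its leaves and return its value.
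> 2. For each node $w$ that is $L$ levels below $u$, let $o_w$ be the median of $r$ independent calls to Value$(w,2\epsilon)$.
> 3. Run the scheme on these $L$ levels with reference $o$, rescaled to radius $2\epsilon$. When it reads $w$, supply the median of $r$ fresh calls to Value$(w,\epsilon/2)$, clipped to $[o_w-2\epsilon,o_w+2\epsilon]$.
> 4. Return the scheme's output.

**Theorem 7 (Sample complexity of value learning).** For all $A,B\ge2$ there is a $c>0$ such that the following holds for every $H\ge1$, $\epsilon\in(0,1]$ and $p\in(0,1/2]$. In any deterministic zero-sum Markov game, an $\epsilon$-approximate value can be learned with probability at least $1-p$ in
$$O\big(H\,(AB)^{(1-c)H}\log(1/p)/\epsilon\big)$$
episodes.

The bound is polynomially sublinear even when $\epsilon$ is as small as $N^{-c/2}$. The constant $c$ given by our proof is extremely small, so the theorem does not provide a practical search method.

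**Corollary 8 (Search during play).** Suppose each player may run private self-play episodes before each move. Then the players can implement an $\epsilon$-approximate Nash equilibrium using $O(H^2N^{1-c}\log(2H/\epsilon)/\epsilon)$ episodes per move.

## 5 Hardness for Learning the Equilibrium

A policy fixed at the end of training must be ready for every position to which the opponent can steer. This rules out a similar saving.

**Theorem 9 (Hardness for learning the equilibrium).** Let $A,B\ge2$, and consider algorithms that use at most $e^{-2AB}(AB)^{H-1}$ episodes.

1. No such algorithm outputs a $1/10$-approximate Nash equilibrium with probability at least $3/4$ in every deterministic game.
2. No such deterministic algorithm outputs a $1/3$-approximate value in every deterministic game.

We also record the standard lower bound from unstructured search.

**Proposition 10.** For all $A,B\ge1$, learning a $1/3$-approximate value with probability at least $3/4$ requires at least $\max\{A,B\}^H/2$ episodes in the worst case.

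If $\min\{A,B\}=1$, this bound equals $N/2$, while $N$ episodes suffice to find an optimal policy. Together with Theorems 7 and 9, this shows that the value is polynomially cheaper than the equilibrium if and only if $\min\{A,B\}\ge2$.

## 6 Conclusion

In deterministic Markov games where both players have a choice, the value can be learned from a polynomially small fraction of the possible plays. Learning an equilibrium requires a constant fraction in the worst case. The optimal exponent for the value remains open. For $A=B=2$, we show only that the cost per step grows by a factor of at least $2$ and strictly less than $4$.

## References

[1] R. Aumann and M. Maschler. *Repeated Games with Incomplete Information*. MIT Press, 1995.

[2] Y. Bai, C. Jin, and T. Yu. Near-optimal reinforcement learning with self-play. *NeurIPS*, 2020.

[3] C. Beck, A. Jentzen, K. Kleinberg, and T. Kruse. Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. arXiv:2303.03390.

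[4] B. Bošanský, V. Lisý, M. Lanctot, J. Čermák, and M. Winands. Algorithms for computing strategies in two-player simultaneous move games. *Artificial Intelligence*, 2016.

[5] M. Grigoriadis and L. Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. *Operations Research Letters*, 1995.

[6] C. Jin, Q. Liu, Y. Wang, and T. Yu. V-learning: A simple, efficient, decentralized algorithm for multiagent RL. arXiv:2110.14555.

[7] I. Kaplansky. A contribution to von Neumann's theory of games. *Annals of Mathematics*, 1945.

[8] M. Kearns, Y. Mansour, and S. Singh. Fast planning in stochastic games. *UAI*, 2000.

[9] Q. Liu, T. Yu, Y. Bai, and C. Jin. A sharp analysis of model-based reinforcement learning with self-play. arXiv:2010.01604.

[10] A. Neyman and D. Okada. Repeated games with bounded entropy. *Games and Economic Behavior*, 2000.

[11] M. Raat, M. Incerti-Medici, J. Wootton, E. van Nieuwenburg, and D. Bultrini. How fast can a parent estimate the value of their children? A quantum algorithm for stochastic games. arXiv:2609.35511.

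[12] A. Saffidine, H. Finnsson, and M. Buro. Alpha-beta pruning for games with simultaneous moves. *AAAI*, 2012.

[13] M. Saks and A. Wigderson. Probabilistic Boolean decision trees and the complexity of evaluating game trees. *FOCS*, 1986.

[14] L. Shapley and R. Snow. Basic solutions of discrete games. *Contributions to the Theory of Games I*, 1950.

[15] M. Snir. Lower bounds on probabilistic linear decision trees. *Theoretical Computer Science*, 1985.

[16] Y. Syed and G. Wang. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. *ICML*, 2023.

## A Properties of Matrix Games and Game Trees

We use two classical facts.

**(F1)** The min-player has an optimal strategy supported on at most $A$ columns [14]. Hence, if $A<B$, some column $b$ satisfies $\operatorname{val}(M^{-b})=\operatorname{val}(M)$.

**(F2)** If $A=B$ and all optimal strategies of one player have full support, then the same holds for the other player [7]. A positive margin implies this hypothesis, because either every row deletion or every column deletion changes the value.

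**Lemma 11.** In a tree of depth $t$, let $\ell$ be a uniformly random leaf. For every $z$ and $s\ge0$,
$$\mathbb E_\ell\big[F(z+se_\ell)-F(z-se_\ell)\big]\le 2s\,2^{-t}.$$

*Proof.* Fix an optimal policy of the min-player for $z$. Let $\nu(\ell)$ be the product of her action probabilities along the path to $\ell$. By keeping this policy, she ensures $F(z+se_\ell)\le F(z)+s\nu(\ell)$. Since $\sum_\ell\nu(\ell)=A^t$, the mean of $\nu(\ell)$ is $B^{-t}$. Symmetrically, the mean decrease is at most $sA^{-t}$. ∎

**Lemma 12.** Let $u$ be rigid, and let $x^o$ be optimal for $M_u^o$. Then $x_a^o\ge\theta/2$ for all $a$. Moreover, let $M$ and $M'$ lie in the box, and let $y$ be optimal for $M$. Then
$$\operatorname{val}(M')-\operatorname{val}(M)-x^{o\top}(M'-M)y\le4\gamma k^{-2}.$$
If $A=B$, the same bound holds for the absolute value of the left side.

*Proof.* Write $M^o=M^o_u$, and shift all entries so that $\operatorname{val}(M^o)=0$. We first show that every plausible $x$ satisfies $\|x-x^o\|_1\le k^{-2}$. Let $\xi=x-x^o$, and assume $\xi\ne0$.

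*Case $A<B$.* Plausible strategies $x$ and $\bar y$ satisfy $x^\top M^o\ge-2\gamma$ and $M^o\bar y\le2\gamma$ entrywise. For each column $b$ there is a plausible $\bar y$ with $\bar y_b>\theta$, and
$$\sum_{b'}\bar y_{b'}\big((x^\top M^o)_{b'}+2\gamma\big)\le4\gamma .$$
All terms are nonnegative, so $(x^\top M^o)_b+2\gamma\in[0,4\gamma/\theta]$. The same holds for $x^o$. Thus $\|\xi^\top M^o\|_\infty\le4\gamma/\theta$.

Extend the ray $x^o+s\xi$ to the boundary of the simplex, which it meets at some $s\le2/\|\xi\|_1$. The resulting strategy omits a row and guarantees at least $-8\gamma/(\theta\|\xi\|_1)$. By (F1),
$$\tau\le\operatorname{mar}(M^o)\le \frac{8\gamma}{\theta\|\xi\|_1}.$$
Hence $\|\xi\|_1\le k^{-8/3}$.

*Case $A=B$.* Every matrix at distance less than $\tau/2$ from $M^o$ has positive margin. By (F2), all its optimal strategies have full support, and therefore equalize the opponent's payoffs. Applying this inside the box gives $\|\xi^\top M^o\|_\infty\le2\gamma$. Set
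$$M''=M^o-\operatorname{sgn}(\xi)\,\xi^\top M^o/\|\xi\|_1 .$$
Then $\xi^\top M''=0$, so an optimal strategy for $M''$ can be moved along $\xi$ to the boundary while remaining optimal. It follows that
$$\tau/2\le\|M''-M^o\|_\infty\le2\gamma/\|\xi\|_1,$$
and so $\|\xi\|_1\le k^{-3}/2$. By symmetry, any two plausible strategies of the min-player are also within $k^{-3}$ of each other.

In both cases no row is light, so $x_a^o\ge\theta-k^{-2}\ge\theta/2$. Finally, let $(x,y)$ be optimal for $M$ and $(x',y')$ be optimal for $M'$. Then
$$x^\top(M'-M)y'\le\operatorname{val}(M')-\operatorname{val}(M)\le x'^\top(M'-M)y .$$
The claimed bounds follow from $\|M'-M\|_\infty\le2\gamma$. ∎

## B Proof for Pruning by Imputation

**Lemma 13.** Let $X_0,\dots,X_k$ be an adapted process with values in an interval of length $R$. Suppose $X_i\le\mathbb E_iX_{i+1}+\iota_i$ with $\iota_i\ge0$. Then
$$\mathbb E\sum_i\operatorname{Var}_i(X_{i+1})\le R^2+2R\,\mathbb E\sum_i\iota_i .$$

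*Proof.* Shift the interval to $[0,R]$. Then $X_i^2\le(\mathbb E_iX_{i+1})^2+2R\iota_i$. Hence $\operatorname{Var}_i(X_{i+1})\le\mathbb E_iX_{i+1}^2-X_i^2+2R\iota_i$, and the expectations telescope. ∎

*Proof of Lemma 3.* Draw all coins in advance, so that the output $\hat V_u$ is defined even at nodes that are never called. Put
$$D_u=\hat V_u-V_u(z),\qquad \Delta_u=V_u(z)-V_u^o .$$
By induction, every matrix whose value is returned lies in its box. Thus $|D_u|\le2\gamma$ and $|\Delta_u|\le\gamma$.

At leaves and narrow nodes, $D_u=0$. At light nodes, $0\le D_u\le2\gamma\theta$, by the last display in the proof of Lemma 12, which holds for any two matrices. If $A<B$, then $D_u\ge0$ everywhere by induction, because step 4 can only return $\operatorname{val}(\hat M^{-b})\ge\operatorname{val}(\hat M)$.

**The saving.** Consider a rigid node of depth at least $k$. We claim that for every $\hat M$, at least one choice of $(a,b)$ is accepted in step 4. This is immediate if $A=B$.

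If $A<B$, take $b$ from (F1) applied to $\hat M$, and let $a$ minimize $(\hat M-M_u^o)_{ab}$. Then $\tilde M\ge\hat M$, so
$$\operatorname{val}(\hat M)\le\operatorname{val}(\tilde M)\le\operatorname{val}(\tilde M^{-b})=\operatorname{val}(\hat M),$$
which proves the claim.

Let $q_w$ be the probability that a call to the parent of $w$ skips $w$. Over the children of a rigid node of depth at least $k$, each $q_w$ is at most $1/(kn)$, and their average is at least $1/(kn^2)$. Over the children of a light node, the average is $1/n$.

Choose a uniformly random leaf. Follow its path until it reaches a leaf or a narrow node, or has just left a light node. Let $Q$ be the sum of the $q_w$ along this part of the path. Then $Q\le2$. A path with no narrow node passes either a light node or $k$ rigid nodes of depth at least $k$. Therefore $\mathbb EQ\ge\varrho/n^2$.

Whether $w$ is skipped depends only on the coins at its parent and in its siblings' subtrees. These events are thus independent along a fixed path. The leaf is unread with probability
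$$1-\prod_w(1-q_w)\ge1-e^{-Q}\ge Q/3 .$$
This proves the first guarantee.

**The error at one node.** At a rigid node $u$, let $y$ be optimal for $M_u(z)$. Let $\pi_u=x^o\otimes y$, a distribution on the children that does not depend on the coins. Let $\operatorname{osc}_b$ be the largest entry minus the smallest entry in column $b$ of $\hat M-M_u^o=D+\Delta$. Define
$$\sigma_u=\sum_b y_b\operatorname{osc}_b\le2\gamma,\qquad \iota_u=I_u\sigma_u+4\gamma k^{-2}.$$
Imputation changes entry $(a,b)$ by at most $\operatorname{osc}_b$. Lemma 12 therefore gives
$$D_u\le\langle\pi_u,D\rangle+\iota_u,\qquad |D_u|\le\langle\pi_u,|D|\rangle+\iota_u. \tag{1}$$
The second inequality uses $D_u\ge0$ when $A<B$, and the two-sided bound when $A=B$.

Next, $V_u(z)\ge x^{o\top}M_u(z)y$ and $V_u^o\le x^{o\top}M_u^oy$. Hence
$$\Delta_u\ge\langle\pi_u,\Delta\rangle. \tag{2}$$
Since every $x_a^o\ge\theta/2$, we also have
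$$\operatorname{Var}_{\pi_u}(D+\Delta)\ge\sum_by_b\,\frac\theta4\operatorname{osc}_b^2\ge\frac\theta4\sigma_u^2. \tag{3}$$

**The error in the lower half.** Fix a node $w$ of depth $k$. Run an independent random walk down from $w$ with transitions $\pi_u$, stopping at the first node that is not rigid. The sums below run over the at most $k$ rigid nodes visited. Expectations are over both the walk and the coins.

We have $\mathbb E\sum\iota_u\le2\gamma+4\gamma/k\le3\gamma$. Apply Lemma 13 to $D$, conditionally on the coins, using (1). Apply it also to $-\Delta$, using (2). This gives
$$\mathbb E\sum\operatorname{Var}_{\pi_u}(D)\le40\gamma^2,\qquad \mathbb E\sum\operatorname{Var}_{\pi_u}(\Delta)\le4\gamma^2 .$$
By (3), $\mathbb E\sum\sigma_u^2\le352\gamma^2/\theta$. The coin $I_u$ is independent of $\sigma_u$ and of the walk. By Cauchy–Schwarz,
$$\mathbb E\sum I_u\sigma_u=\frac1k\,\mathbb E\sum\sigma_u\le\sqrt{\frac{352\gamma^2}{k\theta}}\le19\gamma\theta .$$
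Unrolling the second inequality in (1) yields
$$\mathbb E|D_w|\le2\gamma\theta+19\gamma\theta+4\gamma/k\le25\gamma\theta.$$

**Concentration in the upper half.** Now start the walk at the root. Let $\pi(w)$ be the probability that it reaches the node $w$ of depth $k$. Since $I_u=0$ above this depth, (1) gives
$$|D_{\rm root}|\le\sum_w\pi(w)|D_w|+2\gamma\theta+4\gamma/k .$$
There are at least two rows, each of weight at least $\theta/2$. Hence $\pi(w)\le(1-\theta/2)^k$, and $\sum_w\pi(w)^2\le e^{-\theta k/2}$.

The variables $|D_w|\in[0,2\gamma]$ are independent. By Hoeffding's inequality, their weighted sum exceeds $26\gamma\theta$ with probability at most $\exp(-\frac12\theta^2e^{\theta k/2})$. Outside this event, $|D_{\rm root}|\le32\gamma\theta$. ∎

## C Proof for Sublinear Value Learning

Negligible probabilities remain negligible under union bounds over $n^{\mathrm{poly}(1/\delta)}$ events. Whenever a procedure expects inputs within a given radius of a reference, we clip its inputs to that range. It is then well defined even if an earlier procedure has failed.

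### C.1 Improving the exponent

*Proof of Lemma 5.* To show that $\alpha$ is attainable, it suffices to meet the depth and error requirements with an *expected* unread fraction of at least $2\delta^\alpha$. Indeed, add $\lceil1/\delta\rceil$ levels on top, run independent copies of the scheme below them, and back up the estimates exactly. The error does not increase. By Hoeffding's inequality, the unread fraction is below $\delta^\alpha$ with probability at most $\exp(-2n^{1/\delta}\delta^{2\alpha})$, which is negligible.

**The initial exponent.** Take depth $t=\lceil\log_2(8/\delta)\rceil$, and read all leaves but a uniformly random one. As the remaining leaf varies over its allowed range, the root value sweeps out an interval. If this interval has length at most $\delta$, return a point in it. Otherwise, read the last leaf.

By Lemma 11 with $s=2$ and Markov's inequality, the leaf is skipped with probability at least $1/2$. The expected unread fraction is at least $n^{-t}/2=\Omega(\delta^{\log_2n})$. So $1+\log_2n$ is attainable.

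**The improvement.** Suppose $\alpha\ge1$ is attainable. Set
$$k=\lceil\delta^{-1/m}\rceil,\qquad \gamma=\frac{\delta k^{1/3}}{32},\qquad \tau=8k^3\gamma,\qquad t=\Big\lceil\log_2\frac{32k\tau}{\delta}\Big\rceil .$$
Then $\gamma=\Theta(\delta^{1-1/(3m)})$, and $t\le5\log_2k$ for small $\delta$. Let $L_0$ be the depth of the existing scheme with error $\gamma$. The new scheme has depth $t+2k+L_0$. It chooses one of two options by a fair coin.

*Option I.* Choose $i$ uniformly from $\{t,\dots,t+2k-1\}$. For each node $u$ of depth $i-t$, proceed as follows.

1. Choose a uniform descendant $w$ of depth $i$, and a uniform child $w'$ of $w$.
2. Read all leaves under $u$ except those under $w'$.
3. As the value of $w'$ ranges over $\mathbb R$, the value of $u$ ranges over an interval. If its length is at most $\delta$, use any point in it. Otherwise, read the rest.

Back up these estimates to the root. The error is always at most $\delta$.

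*Option II.* Run the existing scheme at every node of depth $t+2k$. Use its outputs as the reference for Algorithm 1 at every node of depth $t$. When Algorithm 1 reads a node of depth $t+2k$, read all remaining leaves under that node. Back up the estimates to the root. By Lemma 3, the error is at most $32\gamma k^{-1/3}=\delta$, except with negligible probability.

It remains to show that one of the options saves enough. Let $f$ be the fraction of nodes $w$ with $\operatorname{mar}(M_w(z))\le2\tau$, averaged over the depths $t,\dots,t+2k-1$.

*Suppose $f\ge1/(4k)$.* Consider Option I. Let $J$ be the change in the value of $u$ when the value of $w$ moves from $V_w(z)-2\tau$ to $V_w(z)+2\tau$. By Lemma 11,
$$\Pr(J>\delta)\le4\tau2^{-t}/\delta\le1/(8k).$$
So, with probability at least $1/(8k)$, both $J\le\delta$ and $\operatorname{mar}(M_w(z))\le2\tau$.

With conditional probability at least $1/n$, the child $w'$ is an entry that attains the margin. In that case the value of $w$ stays within $2\tau$ of $V_w(z)$, whatever the value of $w'$, and so $w'$ is skipped. The expected unread fraction is therefore at least
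$$\frac{n^{-t-2}}{8k}=\Omega(k^{-m/2})=\Omega(\delta^{1/2}).$$

*Suppose $f<1/(4k)$.* Consider Option II, and condition on successful runs of the existing scheme. Every narrow node then has true margin at most $\tau+2\gamma\le2\tau$. A uniform path therefore meets a narrow node with probability at most $2kf<1/2$.

By Lemma 3, an expected fraction of at least $1/(6n^2)$ of the nodes of depth $t+2k$ are not read. Each of them keeps at least a $\gamma^\alpha$ fraction of its leaves unread. The expected unread fraction is thus $\Omega(\delta^{\alpha(1-1/(3m))})$.

Let $\alpha'=\alpha(1-\frac1{4m})$. It exceeds both $1/2$ and $\alpha(1-\frac1{3m})$. In either case, the expected unread fraction of the new scheme is at least $2\delta^{\alpha'}$ for small $\delta$. So $\alpha'$ is attainable. Finitely many repetitions bring the exponent below one. ∎

*Proof of Lemma 6.* Fix an attainable $\alpha<1$, and stack $R=\lfloor1/(4\delta)\rfloor$ layers of its scheme. Each copy uses the values $V_w(o)$ as its reference. A read of $w$ is answered by the copy rooted at $w$, with its output clipped to $V_w(o)\pm1$. The true value $V_w(z)$ lies in this range, so clipping does not increase the error.

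Draw all coins in advance. Given the coins below it, each copy runs on a fixed valid input. By a union bound, all copies succeed except with negligible probability. In that event the error is at most $R\delta\le1/4$, and the fraction of leaves read is at most
$$(1-\delta^\alpha)^R\le\exp(-\delta^{\alpha-1}/8).$$
The total depth $L$ is at most $\mathrm{poly}(1/\delta)$, so this fraction is below $1/(CL^2)$ for small $\delta$. To enforce the bound on every run, halt with an arbitrary output before it is exceeded. ∎

### C.2 Putting the pieces together

*Proof of Theorem 7.* Let $\kappa=\log_2(4r)$ and $C_h=n^h2^{-\lfloor h/L\rfloor}$. We show by induction on the height $h$ that, for every $\epsilon>0$, Algorithm 2 makes at most $C_h\epsilon^{-\kappa}$ reads and has error at most $\epsilon$ with probability at least $3/4$. This is clear if $\epsilon\ge1$ or $h<L$.

Otherwise, imagine that all fine medians are drawn in advance. Each of the $2n^L$ medians misses its accuracy with probability at most $e^{-r/8}$. So all are accurate with probability at least $9/10$. In that event the clipped inputs are within $\epsilon/2$ of the true values. Given its inputs, the rescaled scheme adds an error of at most $\epsilon/2$ with probability at least $9/10$. This proves the error claim.

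The number of reads is at most
$$rn^LC_{h-L}\,\epsilon^{-\kappa}\Big(2^{-\kappa}+\frac{2^\kappa}{16r^2}\Big)=\frac{n^L}{2}C_{h-L}\,\epsilon^{-\kappa}=C_h\epsilon^{-\kappa},$$
which completes the induction.

For the Markov game, divide all returns by $H$ and use accuracy $\epsilon/H$. With $c_0=1/(L\log_2n)$, the cost is at most $2N^{1-c_0}(H/\epsilon)^\kappa$. If this exceeds $N$, read every leaf instead. The smaller of the two costs is at most
$$N^{1-1/\kappa}\big(2N^{1-c_0}(H/\epsilon)^\kappa\big)^{1/\kappa}\le2HN^{1-c_0/\kappa}/\epsilon .$$
Set $c=c_0/\kappa$, and take the median of $O(\log(1/p))$ independent runs. ∎

*Proof of Corollary 8.* At each history, a player estimates the value of every child to accuracy $\epsilon/(8H)$, each with failure probability $\epsilon/(4nH^2)$. The player then uses an optimal mixed action for the estimated matrix.

All true values lie in $[0,H]$. Against any action of the opponent, the expected loss in true value at this step is at most $2\cdot\epsilon/(8H)+H\cdot\epsilon/(4H^2)=\epsilon/(2H)$. Summing over the steps, each player is exploitable by at most $\epsilon/2$. Theorem 7 gives the cost. ∎

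## D Proofs of Hardness

### D.1 Markov game construction

States are histories. At each of the first $H-1$ steps, the reward matrix is
$$G_{ab}=\mathbb 1\{a=b\}\quad(b\le A),\qquad G_{ab}=1/A\quad(b>A).$$
Uniform play by both players shows that $\operatorname{val}(G)=1/A$. The games below differ only in their rewards at step $H$. Let $\lambda=2AB$.

**Lemma 14.** Let $\mathcal K$ be a set of at most $e^{-\lambda}n^{H-1}$ states at step $H$. If the final reward is $\mathbb 1\{s_H\in\mathcal K\}$, then the value of the game is at most $(H-1)/A+1/10$.

*Proof.* Given a mixed action $x=\mathbf 1/A+\xi$, define $y_b=(1-\xi_b)/B$ for $b\le A$, and $y_b=1/B$ otherwise. This is a distribution, and $x^\top Gy=1/A-\|\xi\|_2^2/B$. Bounding relative entropy by the $\chi^2$ divergence for each player gives
$$\mathrm{KL}(x\otimes y\,\|\,\text{uniform})\le(A+1/B)\|\xi\|_2^2\le\lambda\|\xi\|_2^2/B .$$
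For any matrix $Z$, the variational formula for relative entropy gives
$$\lambda\, x^\top Zy\le\mathrm{KL}(x\otimes y\,\|\,\text{uniform})+\ln\Big(\frac1n\sum_{a,b}e^{\lambda Z_{ab}}\Big).$$
Since $x$ was arbitrary,
$$\operatorname{val}(G+Z)\le\frac1A+\frac1\lambda\ln\Big(\frac1n\sum_{a,b}e^{\lambda Z_{ab}}\Big).$$
By backward induction, the value exceeds $(H-1)/A$ by at most
$$\frac1\lambda\ln\Big(1+\frac{e^\lambda|\mathcal K|}{n^{H-1}}\Big)\le\frac{\ln2}{8}<\frac1{10}.\qquad ∎$$

### D.2 The lower bounds

*Proof of Theorem 9.* For part 1, draw an independent uniform action $a^\star(s)$ for each state $s$ at step $H$. Let the final reward be $\mathbb 1\{a_H=a^\star(s_H)\}$. Every such game has value $V^\star=(H-1)/A+1$.

Condition on the learner's coins and observations. These fix its output $\hat\mu$ and the set $\mathcal K$ of final states it visited. Outside $\mathcal K$, the actions $a^\star(s)$ are still uniform. Let $\nu$ be an optimal policy of the min-player in the game of Lemma 14. Then
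$$V^{\hat\mu,\nu}\le(H-1)/A+1/10+Y,$$
where $Y\ge0$ is the expected final reward that $(\hat\mu,\nu)$ collects outside $\mathcal K$.

The conditional mean of $Y$ is at most $1/A\le1/2$. By Markov's inequality, $Y<3/4$ with probability at least $1/3$. In that event $V^{\hat\mu,\dagger}<V^\star-0.15$, while $V^{\dagger,\hat\nu}\ge V^\star$. The learner therefore fails with probability at least $1/3$ on some game in the family.

For part 2, run the learner on the game whose final reward is always $1$. Let $\mathcal K$ be the set of final states it visits. It makes the same observations in the game of Lemma 14. The two values differ by at least $9/10$, so its answer is wrong for one of them. ∎

*Proof of Proposition 10.* By symmetry, suppose here that $A\ge B$. Compare the zero game with a game that pays $1$ exactly when the max-player follows one uniformly random action sequence. Their values are $0$ and $1$. After $K$ episodes, the two distributions of observations are within total variation distance $K/A^H$. Success with probability $3/4$ in both cases requires this distance to be at least $1/2$. ∎
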